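\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{IndexTerms}{Index Terms}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Risk}{\mathcal R}

\title{The centered KeRF in the interpolation regime under an arbitrary design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Iakovidis and Arcozzi bounded the risk of the infinite centered kernel random forest (KeRF) of depth $\log_2 n$ by $O((\log\log n)^{d+1}(\log n)^{-(d-1)/2})$, for uniform features and Gaussian noise. We remove both assumptions and determine how the rate depends on the law of the features. For $d\ge2$ and a continuous regression function, the estimator is consistent under every law on $[0,1]^d$. For a Lipschitz regression function, its worst risk has exact order $(\log\log\log n)^{d-1}(\log n)^{-(d-1)/2}$ over bounded densities, and $(\log\log n)^{d-1}(\log n)^{-(d-1)/2}$ over an $L^q$ ball of densities. If the density is bounded below and belongs to $L\log^{d-1}L$, no iterated logarithm remains and we compute the constant. This Orlicz class cannot be enlarged.
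\end{abstract}

\maketitle

\begin{IndexTerms}
Random forests, kernel methods, interpolation, distribution-free consistency, dyadic martingales.
\end{IndexTerms}

\section{Introduction}

A random forest \cite{BR} averages many randomized regression trees. Much of the theory concerns the centered forest, whose cells are halved in random directions without looking at the data. Biau \cite{Bia} and Klusowski \cite{Kl} obtained its rates of convergence. Scornet \cite{S} proposed to pool the observations of all the leaves containing the query point before averaging. The resulting estimator, the centered KeRF, has an explicit kernel. Its rate at a tuned depth is studied in \cite{S,IA1}.

In practice trees are often grown until a leaf holds about one observation. Arnould, Boyer and Scornet \cite{ABS} showed that at this depth the centered forest is inconsistent, while the centered KeRF is consistent for $d>5$. Iakovidis and Arcozzi \cite{IA} covered all $d\ge2$, with a bound of order $(\log\log n)^{d+1}(\log n)^{-(d-1)/2}$. They left open whether it can be brought closer to the lower bound $(\log n)^{-(d-1)}$ of Lin and Jeon \cite{Lin}.

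Both papers assume that the law of the features, called the \emph{design}, is uniform. So do the central limit theorems of Mayala, Scornet, Tillier and Wintenberger \cite{May} for subsampled centered forests, in which the power $(d-1)/2$ also appears. Neumeyer, Rabe and Trabs \cite{NRT} allow densities bounded above and below. In these last two works the number of observations per leaf tends to infinity. Clemens-Sewall and O'Reilly \cite{CO} study kernel estimators built from random partitions under covariate shift. Outside the theory of forests, the Hilbert kernel estimate \cite{DGK} interpolates and is consistent for every design with a density.

For ordinary partitioning and kernel estimates, the classical bounds on the integrated risk hold for every compactly supported design \cite{GKKW}. They give nothing here, because a single tree has variance of order one. All the averaging comes from the small overlap between leaves of different shapes, and an irregular design can put its mass exactly where these leaves overlap. We measure how much this can cost.

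\subsection{Contributions of the article}

Let $\Risk_n(\mu)$ be the integrated squared error of the infinite centered KeRF under the design $\mu$. We write $\Risk_n(f)$ if $\mu$ has density $f$.

\begin{theorem*}
Let $d\ge2$ and let the depth be $\lfloor\log_2n\rfloor$ or $\lceil\log_2n\rceil$. Suppose that the regression function is Lipschitz and that the conditional variance $\sigma^2$ is bounded above and away from zero.
\begin{enumerate}
\item $\Risk_n(\mu)\to0$ for every probability measure $\mu$ on $[0,1]^d$.
\item For fixed $B\ge2$, $A\ge3$ and $1<q<\infty$,
\[
\sup_{f\le B}\Risk_n(f)\asymp\frac{(\log\log\log n)^{d-1}}{(\log n)^{(d-1)/2}},\qquad
\sup_{\|f\|_q\le A}\Risk_n(f)\asymp\frac{(\log\log n)^{d-1}}{(\log n)^{(d-1)/2}}.
\]
\item If $\inf f>0$ and $\int f\log^{d-1}(e+f)<\infty$, then
\[
\Risk_n(f)\sim\frac{\kappa_d\int\sigma^2(x)\,dx}{(\log_2n)^{(d-1)/2}},\qquad
\kappa_d=\frac{d^{d/2}}{(4\pi)^{(d-1)/2}}\sum_{j=0}^{d-1}\binom{d-1}{j}^22^j .
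\]
This fails if $\log^{d-1}$ is replaced by a function of smaller order.
\end{enumerate}
\end{theorem*}

Thus a rate strictly faster than that of \cite{IA} holds for the integrated risk under every density in $L^q$, $q>1$, even an unbounded or vanishing one. For the uniform design we also obtain the exact risk at every point. The main step is the first estimate in (2). Its upper bound comes from a martingale argument carried out in each coordinate, and its lower bound from a random construction of the design.

\section{Notation and preliminaries}

Throughout, $d\ge2$ and $(X_i,Y_i)_{i\le n}$ are independent copies of $(X,Y)$, where $X$ has law $\mu$ on $[0,1]^d$. We always assume that $m(x)=\E[Y\mid X=x]$ is continuous on $[0,1]^d$ and that $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$ is bounded. The functions $m$ and $\sigma$ stay fixed when $\mu$ varies. Let $\omega$ be the modulus of continuity of $m$ for the maximum norm. For rates we assume
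\begin{equation}\tag{H}
\omega(t)=o\big(|\log t|^{-(d-1)/4}\big)\qquad(t\to0),
\end{equation}
which holds for every H\"older function.

We write $|G|$ for the Lebesgue measure of a set, $|\theta|=\sum_j\theta_j$ for $\theta\in\mathbb N_0^d$, and $e_1,\dots,e_d$ for the unit vectors. Inequalities and maxima of vectors are taken coordinatewise. The positive constants $c,C$ depend only on $d,m,\sigma$, and on the parameters $q,\alpha,A$ where these occur. They never depend on $n$, $\mu$ or $B$. The depth $k$ is assumed to exceed such a constant, and
\[
\delta=\delta_k=k^{-(d-1)/2},\qquad \lambda=n2^{-k}.
\]

\subsection{Kernel Random Forest algorithm}

Given a random tree, let $K(x,z)$ be the probability that $x$ and $z$ lie in the same leaf.

\begin{definition}[\cite{S}]
The infinite KeRF is
\[
\tilde m_{\infty,n}(x)=\frac{\sum_{i=1}^nK(x,X_i)Y_i}{\sum_{i=1}^nK(x,X_i)},
\]
with $0/0=0$. Its pointwise and integrated risks are
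\[
R_n(x)=\E\big(\tilde m_{\infty,n}(x)-m(x)\big)^2,\qquad \Risk_n(\mu)=\int R_n\,d\mu .
\]
\end{definition}

\subsection{The centered KeRF algorithm}

A centered tree of depth $k$ is grown in $k$ rounds. In each round, every cell is halved along a uniformly chosen coordinate.

The dyadic intervals of level $l$ are $[0,2^{-l}]$ and $(i2^{-l},(i+1)2^{-l}]$ for $1\le i<2^l$. Binary digits are defined consistently with these intervals. A \emph{cell of shape} $\theta\in\mathbb N_0^d$ is a product of dyadic intervals of levels $\theta_1,\dots,\theta_d$, and $A_\theta(x)$ is the one containing $x$. The shape $N$ of the leaf containing $x$ is multinomial. Hence, as in \cite[Proposition 5]{S},
\[
K(x,z)=\sum_{\theta\in\Delta_k}p_\theta\one_{A_\theta(x)}(z),\qquad
p_\theta=\frac{k!\,d^{-k}}{\theta_1!\cdots\theta_d!},\qquad
\Delta_k=\{\theta\in\mathbb N_0^d:|\theta|=k\}.
\]
We set $p_\theta=0$ outside $\Delta_k$. The simplified directional KeRF of \cite{IA} has the same kernel, so all our results apply to it.

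\section{Interpolating random trees}

Following \cite{ABS}, the forest is in the \emph{mean interpolation regime} when $2^k\ge n$. We call the depth \emph{critical} if $1/2\le\lambda\le2$. This covers both roundings of $\log_2n$, which is the depth treated in \cite{ABS,IA}. The main theorem of \cite{IA} states that, for uniform $X$, independent Gaussian noise and Lipschitz $m$,
\begin{equation}\label{old}
R_n(x)=O\big((\log k)^{d+1}\delta_k\big).
\end{equation}
Our first result makes no assumption on the design.

\begin{theorem}[Arbitrary designs]\label{T1}
Let the depth be critical and let $\mu$ be any probability measure on $[0,1]^d$.
\begin{enumerate}
\item[(a)] $\Risk_n(\mu)\to0$.
\item[(b)] Let $f$ be the density of the absolutely continuous part of $\mu$, and put $\tau(B)=1-\int_{\{f\le B\}}f$. Under \textup{(H)}, for all $B\ge2$,
\[
\Risk_n(\mu)\le C\big(\log^{d-1}(Bk)\,\delta_k+\tau(B)\big).
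\]
\end{enumerate}
\end{theorem}

The bound in (b) turns out to be sharp on the usual classes of unbounded densities. For bounded densities, $\log(Bk)$ can be replaced by $\log(B\log k)$, and by nothing of smaller order.

\begin{theorem}[Sharp worst-case rates]\label{T2}
Let the depth be critical, and assume \textup{(H)} and $\inf\sigma>0$. The suprema below are over probability densities on $[0,1]^d$.
\begin{enumerate}
\item[(a)] Uniformly in $B\ge2$,
\[
\sup_{f\le B}\Risk_n(f)\asymp\min\big\{1,\ \log^{d-1}(B\log k)\,\delta_k\big\}.
\]
\item[(b)] For $1<q<\infty$ and $A\ge3$, $\ \sup_{\|f\|_q\le A}\Risk_n(f)\asymp(\log k)^{d-1}\delta_k$.
\item[(c)] For $\alpha>0$ and $A\ge1+2^\alpha$,
\[
\sup\Big\{\Risk_n(f):\int f\log^\alpha(e+f)\le A\Big\}\asymp\delta_k^{\alpha/(\alpha+d-1)} .
\]
\end{enumerate}
The upper bounds do not require $\inf\sigma>0$.
\end{theorem}

The extremal densities in Theorem \ref{T2} depend on $n$. For a fixed density we can identify the constant, also for somewhat deeper trees.

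\begin{theorem}[Exact risk]\label{T3}
Assume \textup{(H)} and let $\mu$ have a density $f$. Let $k=k_n$ satisfy $\lambda\le2$ and $\rho_n:=\kappa_d\,2^k\delta_k/n\to0$.
\begin{enumerate}
\item[(a)] $R_n/\rho_n\to\sigma^2/f$ in $\mu$-probability.
\item[(b)] If $f$ is bounded, the convergence holds at every point $x$ where $f$ and $\sigma$ are continuous and $f(x)>0$.
\item[(c)] If $\inf f>0$ and $\int f\log^{d-1}(e+f)<\infty$, the convergence holds in $L^1(\mu)$. In particular $\Risk_n(f)/\rho_n\to\int\sigma^2(x)\,dx$.
\end{enumerate}
\end{theorem}

In the setting of \eqref{old}, part (b) gives $R_n(x)\sim\kappa_d\sigma^2\delta_k/\lambda$ at every $x$. For example, $\kappa_2=3/\sqrt\pi$. So the factor $(\log k)^{d+1}$ can be removed, and the power of $k$ cannot be improved. By (a) and Fatou's lemma, the centered KeRF does not reach the Lin--Jeon order $k^{-(d-1)}$ under any density, provided that $\sigma>0$.

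The class in (c) is the one in the Jessen--Marcinkiewicz--Zygmund theorem on differentiation along rectangles \cite{JMZ}. It is optimal here as well.

\begin{theorem}[Optimality of the assumptions]\label{T4}
Let $n=2^k$ and $\inf\sigma>0$.
\begin{enumerate}
\item[(a)] Let $\Psi\ge0$ be nondecreasing, with $\Psi(t)=o(\log^{d-1}t)$ as $t\to\infty$. Some density $f\ge1/2$ satisfies $\int f\Psi(f)<\infty$ and $\limsup_k\Risk_n(f)/\delta_k=\infty$.
\item[(b)] For every positive sequence $\eta_k\to0$, some density $f\ge1/2$ satisfies $\limsup_k\Risk_n(f)/\eta_k=\infty$.
\end{enumerate}
\end{theorem}

\section{Conclusions}

At the critical depth, the consistency of the centered KeRF does not depend on the design, but its rate does. Relative to the uniform design, the worst loss is a factor $(\log\log\log n)^{d-1}$ for bounded densities and a factor $(\log\log n)^{d-1}$ for densities in $L^q$. Without an integrability condition the convergence can be arbitrarily slow. We have not treated finite forests or discontinuous regression functions.

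\section{Proofs of theorems}

We do not use the concentration inequalities in Lemmas 1 and 2 of \cite{IA}. Their proofs invoke $\E\xi^j\le(\E\xi^2)^{j/2}\|\xi\|_\infty^{j/2}$, which fails for $j=4$ and a centered Bernoulli variable with small parameter.

\subsection{The kernel}

Let $\Lambda=\{v\in\mathbb Z^d:\sum_jv_j=0\}$. For $v\in\Lambda$ put $v^+=v\vee0$ and $\|v\|=|v^+|=\frac12\sum_j|v_j|$. Then
\begin{equation}\label{count}
\#\{v\in\Lambda:\|v\|\le r\}\le(2r+1)^{d-1}.
\end{equation}
For a finite measure $\nu$, or an integrable function viewed as a density, define
\[
E_\theta\nu(x)=2^{|\theta|}\nu(A_\theta(x)),\qquad
T_v\nu=\sum_\theta p_\theta E_{\theta+v^+}\nu,\qquad T=T_0 .
\]
Thus $T\nu(x)=2^k\int K(x,z)\,d\nu(z)$. Also put
\[
a_k=2^k\int K(x,z)^2\,dz,\qquad Q\nu(x)=\frac{2^k}{a_k}\int K(x,z)^2\,d\nu(z).
\]
As in Klusowski \cite{Kl}, who proved $a_k\le C\delta$, we use the identity $A_\theta(x)\cap A_{\theta+v}(x)=A_{\theta+v^+}(x)$. It gives
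\begin{equation}\label{Q}
a_kQ\nu=\sum_{v\in\Lambda}2^{-\|v\|}\sum_\theta p_\theta p_{\theta+v}E_{\theta+v^+}\nu,\qquad
a_k=\sum_{v\in\Lambda}2^{-\|v\|}\sum_\theta p_\theta p_{\theta+v}.
\end{equation}

\begin{lemma}\label{L1}
\begin{enumerate}
\item[(a)] $p_\theta\le C\delta$ for all $\theta$. Moreover $p_\theta\ge c\delta$ if $\theta\in\Delta_k$ and $\max_j|\theta_j-k/d|\le3\sqrt k$.
\item[(b)] $a_k\sim\kappa_d\delta$, and $2^k\int K(x,z)^3dz\le C\delta^2$.
\item[(c)] For every probability measure $\mu$,
\[
Q\mu\le C\sum_v2^{-\|v\|}T_v\mu,\quad 2^{-\|v\|}T_v\mu\le T\mu,\quad \int T_v\mu\,dx=1,\quad\int\frac{d\mu}{T\mu}\le1 .
\]
\item[(d)] For $g\in L^1$ and fixed $v$, both $T_vg$ and $Qg$ tend to $g$ in $L^1$ as $k\to\infty$. If $g$ is bounded, they also converge at its points of continuity.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Stirling's formula.

(b) Let $N'$ be an independent copy of $N$, so that $\sum_\theta p_\theta p_{\theta+v}=\Prob(N'-N=v)$. The first $d-1$ coordinates of $N'-N$ form a symmetric, aperiodic, irreducible walk on $\mathbb Z^{d-1}$, observed after $k$ steps. The covariance of a step has entries $2(d^{-1}\one_{i=j}-d^{-2})$ and determinant $2^{d-1}d^{-d}$. By the local limit theorem \cite[Chapter 2]{LL}, for fixed $v$,
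\[
\Prob(N'-N=v)\sim d^{d/2}(4\pi k)^{-(d-1)/2}.
\]
This probability is at most $C\delta$ by (a), so dominated convergence applies in \eqref{Q}. The growth series of the root lattice $\Lambda$ is \cite{CS}
\[
\sum_{v\in\Lambda}t^{\|v\|}=(1-t)^{-(d-1)}\sum_{j=0}^{d-1}\binom{d-1}j^2t^j ,
\]
and $t=1/2$ gives the constant $\kappa_d$. Similarly,
\[
2^k\!\int K^3dz=\sum_{\theta,v,v'}p_\theta p_{\theta+v}p_{\theta+v'}2^{-|v\vee v'\vee0|}
\le C\delta^2\Big(\sum_v2^{-\|v\|/2}\Big)^2 .
\]

(c) The first claim follows from \eqref{Q}, (a) and (b). The second follows from $A_{\theta+v^+}(x)\subset A_\theta(x)$, and the third is immediate. For the last, Jensen's inequality gives, for any Borel set $F$,
\begin{equation}\label{jensen}
\int_F\frac{d\mu}{T\mu}\le\sum_\theta p_\theta\int_F\frac{d\mu}{E_\theta\mu}
\le\sum_\theta p_\theta\Big|\bigcup_{x\in F}A_\theta(x)\Big| .
\end{equation}
The second step is the usual cell by cell computation for partitioning estimates \cite{GKKW}.

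(d) Both operators are convex combinations of the contractions $E_\phi$. For fixed $l$, the shapes with $\min_j\phi_j<l$ have total weight at most $C\Prob(\min_jN_j<l)$, which tends to $0$. Finally, $E_\phi g\to g$ in the stated senses as $\min_j\phi_j\to\infty$.
\end{proof}

\subsection{Variance and bias}

Put $u_n=a_k/\lambda$. Where $T\mu(x)>0$, hence $\mu$-almost everywhere, define
\[
h=\frac{Q\mu}{(T\mu)^2},\qquad h_\sigma=\frac{Q(\sigma^2\mu)}{(T\mu)^2},\qquad
b(x)=\frac{\int K(x,z)(m(z)-m(x))^2d\mu(z)}{\int K(x,z)\,d\mu(z)} .
\]

\begin{lemma}\label{L2}
We have $R_n\le C$ everywhere. If $T\mu(x)>0$ and $0<\eta\le1/2$, then
\begin{align}
R_n(x)&\le(1-\eta)^{-2}u_nh_\sigma(x)+2b(x)+C\exp\Big(-\frac{\eta^2}{2u_nh(x)}\Big),\label{up}\\
R_n(x)&\le Cu_nh(x)+2b(x),\label{up2}\\
R_n(x)&\ge n\int\Big(\frac{K(x,z)}{K(x,z)+\lambda T\mu(x)}\Big)^2\sigma^2(z)\,d\mu(z).\label{low}
\end{align}
\end{lemma}

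\begin{proof}
Write $K_i=K(x,X_i)$, $S=\sum_iK_i$ and $W_i=K_i/S$. Given $X_1,\dots,X_n$, the mean squared error equals $m(x)^2$ if $S=0$. Otherwise it equals
\begin{equation}\label{cond}
\sum_iW_i^2\sigma^2(X_i)+\Big(\sum_iW_i(m(X_i)-m(x))\Big)^2 .
\end{equation}
In both cases it is at most $\|\sigma\|_\infty^2+4\|m\|_\infty^2$.

We have $\E S=\lambda T\mu(x)$ and $n\E K_1^2=u_nh(x)(\E S)^2$. For $t\ge0$, $\E e^{-tK_1}\le\exp(-t\E K_1+t^2\E K_1^2/2)$. Optimizing in $t$ gives the standard lower tail bound
\[
\Prob\big(S\le(1-\eta)\E S\big)\le\exp\big(-\eta^2/(2u_nh(x))\big).
\]
Outside this event $W_i\le K_i/((1-\eta)\E S)$. The square in \eqref{cond} is at most $\sum_iW_i(m(X_i)-m(x))^2$. Taking expectations proves \eqref{up}. The choice $\eta=1/2$ and the inequality $e^{-1/t}\le t$ give \eqref{up2}.

For \eqref{low}, keep only the first sum in \eqref{cond}. In its $i$-th term, condition on $X_i$ and apply Jensen's inequality to $S-K_i$, whose mean is at most $\lambda T\mu(x)$.
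\end{proof}

The KeRF weights a leaf by its mass, so an irregular design might favour leaves of large diameter. The next lemma rules this out. Put $J=\lfloor k/(9d)\rfloor$ and
\[
\gamma_k=\omega(2^{-J})^2+4\|m\|_\infty^2(k+1)^d2^{-J}.
\]
Then $\gamma_k\to0$, and $\gamma_k=o(\delta)$ under (H). Call $\theta\in\Delta_k$ \emph{long} if $\min_j\theta_j<J$.

\begin{lemma}\label{L3}
Long shapes satisfy $p_\theta\le4^{-J}$. For every $\mu$, $\int b\,d\mu\le\gamma_k$. If $\mu$ has a bounded density $f$, then $b\,Tf\le\|f\|_\infty\gamma_k$.
\end{lemma}

\begin{proof}
Let $\theta_i<J$. Choose $j$ with $\theta_j\ge k/d\ge9J$, and put $\theta'=\theta+J(e_i-e_j)$. Then
\[
\frac{p_\theta}{p_{\theta'}}=\frac{(\theta_i+1)\cdots(\theta_i+J)}{\theta_j\cdots(\theta_j-J+1)}\le4^{-J}.
\]
This proves the first claim. Next, $A_{\theta'}(x)\supset A_{\theta+Je_i}(x)$, and a cell of shape $\theta$ consists of $2^J$ cells of shape $\theta+Je_i$. Hence
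\[
\int\frac{p_\theta\,\mu(A_\theta(x))}{\int K(x,z)\,d\mu(z)}\,d\mu(x)
\le4^{-J}\int\frac{\mu(A_\theta(x))}{\mu(A_{\theta+Je_i}(x))}\,d\mu(x)\le2^{-J}.
\]
There are at most $(k+1)^d$ long shapes. On a cell of any other shape, $m$ oscillates by at most $\omega(2^{-J})$. This gives the second claim. The third follows in the same way from the first and from $E_\theta f\le\|f\|_\infty$.
\end{proof}

\subsection{Arbitrary designs}

For $r\ge1$ put
\[
\Gamma_r=\sum_{\|v\|>r}2^{-\|v\|}T_v\mu,\qquad\Omega_r=\{x:\Gamma_r(x)>T\mu(x)+\delta\}.
\]

\begin{lemma}\label{L4}
At critical depth, for every $\mu$, every $r\ge1$ and every Borel set $G$,
\[
\int_GR_n\,d\mu\le C\big(r^{d-1}\delta+\mu(G\cap\Omega_r)+\gamma_k\big).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{L1}(c) and \eqref{count}, $Q\mu\le C(r^{d-1}T\mu+\Gamma_r)$. Outside $\Omega_r\cup\{T\mu<\delta\}$ we have $\Gamma_r\le2T\mu$, so \eqref{up2} gives $R_n\le Cr^{d-1}\delta/T\mu+2b$ there. Integrate this bound using $\int d\mu/T\mu\le1$ and Lemma \ref{L3}. On the rest of $G$ use $R_n\le C$, and note that $\mu\{T\mu<\delta\}\le\delta$ by Markov's inequality.
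\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $F_0$ be a Borel set of Lebesgue measure zero carrying the singular part of $\mu$. Put $G=\{f\le B\}\setminus F_0$, so that $\mu(G^c)=\tau(B)$. By Lemma \ref{L1}(c) and \eqref{count},
\[
\mu(G\cap\Omega_r)\le B|\Omega_r|\le\frac B\delta\int\Gamma_r\,dx\le\frac{CB}\delta2^{-r/2}.
\]
Take $r=2\log_2(B/\delta^2)$. Lemma \ref{L4} yields
\begin{equation}\label{G}
\int_GR_n\,d\mu\le C\big(\log^{d-1}(Bk)\,\delta+\gamma_k\big).
\end{equation}
Together with $R_n\le C$, this proves (b).

For (a), take $B=k$. The right side of \eqref{G} tends to $0$, and so does $\int_{\{f>k\}}f$. It remains to treat $F_0$. Since $R_n\le C$ and $\mu$ is inner regular, it suffices to treat a compact set $F\subset F_0$. As $K\le1$, we have $a_kQ\mu\le T\mu$, so $u_nh\le2/T\mu$. By \eqref{up2}, \eqref{jensen} and Lemma \ref{L3},
\[
\int_FR_n\,d\mu\le C\big|\{x:\operatorname{dist}_\infty(x,F)\le2^{-J}\}\big|+C(k+1)^d4^{-J}+2\gamma_k .
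\]
This tends to $0$, because $F$ is compact and $|F|=0$.
\end{proof}

\subsection{Bounded densities: the upper bound}

Markov's inequality forced $r$ to be at least of order $\log k$ above. For bounded densities we replace it by an exponential inequality of Freedman's type \cite{Fr}.

\begin{lemma}\label{L5}
Let $Z_t\ge0$ be bounded and adapted to a filtration $(\mathcal G_t)_{t\in\mathbb Z}$, with $Z_t\equiv0$ for all but finitely many $t$. Let $r\ge1$ be an integer and put $D=\sum_t\E[Z_t\mid\mathcal G_{t-r}]$. For $y,\ell>0$,
\[
\Prob\Big(\sum_t\min(Z_t,\ell)\ge ry\ell,\ D\le\ell\Big)\le re^{2-y}.
\]
\end{lemma}

\begin{proof}
Put $\zeta_t=\min(Z_t/\ell,1)$, so that $e^{\zeta_t}\le1+2\zeta_t$. By successive conditioning, the variable $\exp\sum_t(\zeta_t-2\E[\zeta_t\mid\mathcal G_{t-r}])$ has mean at most $1$ when $t$ runs over one residue class modulo $r$. On the event in question, one of these $r$ variables is at least $e^{y-2}$.
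\end{proof}

\begin{proposition}\label{P1}
Let $\mu$ have a density $f\le B$, where $B\ge2$, and put $y=(d+2)\log(Bk)$. There is a set $\mathcal E$ with $\mu(\mathcal E)\le C\delta$ such that, for all $x\notin\mathcal E$ and all $v\in\Lambda\setminus\{0\}$,
\begin{equation}\label{key}
T_vf(x)\le CB\,2^{\|v\|/4}(\|v\|y)^{d-1}\big(Tf(x)+\delta\big).
\end{equation}
\end{proposition}

\begin{proof}
Write $r=\|v\|$. If $r\ge\sqrt k$, then $T_vf\le B\le Br^{d-1}\delta$ everywhere. Assume from now on that $r<\sqrt k$.

Call $\theta\in\Delta_k$ \emph{central} if $\max_j|\theta_j-k/d|\le k/(40d)$. By Hoeffding's inequality, the other shapes contribute at most $CBe^{-ck}\le CB\delta$ to $T_vf$.

For central $\theta$ and $j\le d-1$, put $\theta^{(j)}=\theta+v^+-re_j\in\Delta_k$. One passes from $\theta$ to $\theta^{(j)}$ by moving at most $r$ units between coordinates, one at a time. During these moves all coordinates stay between $19k/(20d)$ and $21k/(20d)$. Therefore
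\begin{equation}\label{ratio}
p_\theta\le(21/19)^rp_{\theta^{(j)}}\le2^{r/4}p_{\theta^{(j)}}.
\end{equation}

Regard the cube with Lebesgue measure as a probability space. Let $\mathcal G^j_t$ be generated by the first $\max(t,0)$ digits of $x_j$ and by all the other coordinates. The functions
\[
Z^j_t=\sum_{\theta\text{ central},\ \theta_j+v_j^+=t}p_\theta E_{\theta+v^+}f
\]
are adapted to $(\mathcal G_t^j)_t$. Since the digits are independent, each term satisfies $\E[E_{\theta+v^+}f\mid\mathcal G^j_{t-r}]=E_{\theta^{(j)}}f$. The map $\theta\mapsto\theta^{(j)}$ is injective, so \eqref{ratio} gives
\[
\sum_t\E[Z^j_t\mid\mathcal G^j_{t-r}]\le2^{r/4}Tf .
\]

Let $\mathcal E$ be the union of the events of Lemma \ref{L5} over all $v$ with $0<\|v\|<\sqrt k$, all $j\le d-1$, and all levels
\[
\ell=2^{r/4+i}\delta,\qquad i=0,1,\dots,\lceil\log_2(B/\delta)\rceil .
\]
By \eqref{count} and the choice of $y$,
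\[
\mu(\mathcal E)\le B|\mathcal E|\le CBk^{d/2}\log(Bk)\,e^{-y}\le C\delta .
\]

Fix $x\notin\mathcal E$ and $v$. Let $\ell$ be the least listed level with $\ell\ge2^{r/4}Tf(x)$. It exists because $Tf\le B$, and it satisfies $\ell\le2^{1+r/4}(Tf(x)+\delta)$. For every $j\le d-1$ we then have
\[
\sum_t\min(Z^j_t(x),\ell)<ry\ell .
\]
Call $t$ \emph{$j$-heavy} if $Z_t^j(x)>\ell$. There are at most $ry$ such indices, and the remaining $Z^j_t(x)$ sum to at most $ry\ell$.

A shape in $\Delta_k$ is determined by its first $d-1$ coordinates. So at most $(ry)^{d-1}$ central shapes have $\theta_j+v_j^+$ $j$-heavy for every $j\le d-1$. Each of them contributes at most $CB\delta$ to $T_vf(x)$. All other central shapes together contribute at most $(d-1)ry\ell$. Adding the contributions proves \eqref{key}.
\end{proof}

\subsection{The lower bounds}

We construct designs under which a query point is likely to see an observation of weight at least $cw$, while the expected total weight is at most $Cw$. Such a point has risk of order one. We arrange that these points carry mass of order $w$.

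\begin{proposition}\label{P2}
Let the depth be critical and $\inf\sigma>0$. Given $B\ge2$ and an integer $s\ge1$, define $r$, $w$ and $\beta>0$ by
\[
r=\lceil\log_2(Bs)\rceil,\qquad w=r^{d-1}\delta,\qquad B\beta^s=w/16 .
\]
Suppose that $r,s\le\sqrt k$ and $16Bs^d\beta\le1$. Then there is a function $g$, equal to $B$ times the indicator of a subset of $\{x_1\le1/2\}$, such that $\int g\le16Bs\beta$ and the density
\[
f=g+2\Big(1-\int g\Big)\one_{\{x_1>1/2\}}\le B
\]
satisfies $\Risk_n(f)\ge cw$.
\end{proposition}

\begin{proof}
\emph{Step 1: geometry.} Choose $\psi\in\Delta_k$ with $\max_j|\psi_j-k/d|\le1$. For $0\le i<s$ put
\[
\phi^i=\psi+re_1+i(e_1-e_2),\qquad\bar\phi=\psi+(r+s-1)e_1 ,
\]
so that $|\phi^i|=k+r$ and $\phi^i\le\bar\phi$. Let $U$ be the set of points with $x_1\le1/2$ such that, for every $j$, digit number $\bar\phi_j+1$ of $x_j$ is $0$. Define $V$ in the same way with the digit $1$. Then $|V|=2^{-d-1}$.

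Fix $x\in V$ and put $\Sigma(x)=\bigcup_iA_{\phi^i}(x)$. We need four estimates.

There are $\binom{r+d-1}{d-1}$ shapes $\theta\in\Delta_k$ with $\theta\le\phi^i$, and each has $p_\theta\ge c\delta$ by Lemma \ref{L1}(a). Hence
\begin{equation}\label{g1}
K(x,z)\ge cw\qquad(z\in\Sigma(x)).
\end{equation}

The sets $A_{\phi^i}(x)\setminus A_{\phi^i+e_1}(x)$ are disjoint, because the numbers $\phi^i_1$ are distinct. Also, $\Sigma(x)$ lies in $\{z_1\le1/2\}$ and does not depend on the $d$ digits prescribed in $U$. Since $Bs2^{-r}>1/2$,
\begin{equation}\label{g2}
B|\Sigma(x)\cap U|=B2^{-d}|\Sigma(x)|\ge B2^{-d}s2^{-k-r-1}\ge2^{-k-d-2}.
\end{equation}

For $\theta\in\Delta_k$ we have $|\theta\vee\phi^i|-k\ge\max\{r,\|\theta-(\phi^i-re_1)\|\}$. By \eqref{count},
\[
T\one_{A_{\phi^i}(x)}(x)=\sum_\theta p_\theta2^{k-|\theta\vee\phi^i|}\le C\delta\sum_{v\in\Lambda}2^{-\max\{r,\|v\|\}}\le C2^{-r}w .
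\]
Since $Bs2^{-r}\le1$, it follows that
\begin{equation}\label{g3}
B\,T\one_{\Sigma(x)}(x)\le Cw .
\end{equation}

Finally, $A_\theta(x)$ meets $U$ only if $\theta\le\bar\phi$. At most $(r+s)^{d-1}\le(2rs)^{d-1}$ shapes in $\Delta_k$ satisfy this, so
\begin{equation}\label{g4}
T\one_U(x)\le Cs^{d-1}w .
\end{equation}

\emph{Step 2: a random design.} Let $H_i$ be a random union of cells of shape $\phi^i$. Each cell is selected with probability $\beta$, independently over cells and over $i$. Put $H^\cup=\bigcup_iH_i$, $H^\cap=\bigcap_iH_i$ and
\[
g=B\,\one_{(H^\cup\cap U)\cup(H^\cap\cap V)} .
\]
For $x\in V$, the event $\{x\in H^\cap\}$ has probability $\beta^s$. If $z\notin\Sigma(x)$, this event is independent of the selection of the cells containing $z$. Thus
\[
\E[g(z)\mid x\in H^\cap]\le B\one_{\Sigma(x)}(z)+Bs\beta\one_U(z)+B\beta^s .
\]
Apply $T$ at $x$, and use \eqref{g3}, \eqref{g4} and $Bs^d\beta\le1$. This gives $\E[Tg(x)\mid x\in H^\cap]\le C_1w$ for a constant $C_1$. Integrating in $z$ instead, and using $2^{-k}\le w/16\le Bs\beta$, we get
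\[
\E\Big[\int g\ \Big|\ x\in H^\cap\Big]\le2^{-k}+2Bs\beta\le4Bs\beta .
\]

Call $x\in V$ \emph{good} if $x\in H^\cap$, $Tg(x)\le4C_1w$ and $\int g\le16Bs\beta$. By Markov's inequality, each $x\in V$ is good with probability at least $\beta^s/2$. By Fubini's theorem we may fix a realization in which the good points have Lebesgue measure at least $2^{-d-2}\beta^s$. For this realization $\int g\le16Bs\beta\le1$, so $f$ is a density. Under $\mu=f\,dx$, the good points have mass at least $2^{-d-6}w$.

\emph{Step 3: the risk at a good point.} Let $x$ be good. The cell $A_\theta(x)$ meets $\{z_1>1/2\}$ only if $\theta_1=0$. Hence
\[
Tf(x)\le4C_1w+2(1-1/d)^k\le Cw .
\]
Since $\Sigma(x)\subset H^\cup$, \eqref{g2} gives $n\mu(\Sigma(x))\ge c$. Now \eqref{low} and \eqref{g1} give $R_n(x)\ge c$. Integrating over the good points completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
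(a) Let $f\le B$. Multiply \eqref{key} by $2^{-\|v\|}$ and sum over $\|v\|>r$, using \eqref{count}. For a constant $C_2\ge1$ we obtain
\[
\Gamma_r\le C_2By^{d-1}2^{-r/2}(Tf+\delta)\qquad\text{outside }\mathcal E .
\]
Take $r=2\log_2(C_2By^{d-1})$. Then $\Omega_r\subset\mathcal E$ and $r\le C\log(B\log k)$. The upper bound follows from Lemma \ref{L4} and $R_n\le C$.

For the lower bound we use Proposition \ref{P2} twice. When $s=1$, its hypotheses reduce to $r\le\sqrt k$, and it gives $\int g\le w$. Applying it with $\min\{B,2^{\lfloor\sqrt k\rfloor}\}$ in place of $B$, we see that the supremum is at least $c\min\{1,(\log B)^{d-1}\delta\}$.

Next apply it with $2$ in place of $B$ and with $s=\lfloor\sqrt{\log k}\rfloor$. Then $r\asymp\log\log k$ and $w\le k^{-1/4}$. So $\beta\le e^{-\sqrt{\log k}/4}$, and $32s^d\beta\le1$ for large $k$. The supremum is therefore also at least $c(\log\log k)^{d-1}\delta$. The larger of the two lower bounds has the required order.

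(b) We have $\tau(B)\le A^qB^{1-q}$. Theorem \ref{T1}(b) with $B=k^{d/(q-1)}$ gives the upper bound. For the lower bound take $s=1$ and $B=k^{1/(4(q-1))}$ in Proposition \ref{P2}. Then $w\asymp(\log k)^{d-1}\delta$ and $\|f\|_q\le(k^{1/4}w)^{1/q}+2\le3$.

(c) Take $r=\lfloor\delta^{-1/(\alpha+d-1)}\rfloor\le\sqrt k$ and $B=2^r$. Then $\log(Bk)\le Cr$, and $\tau(B)\le Cr^{-\alpha}$ on the class. Theorem \ref{T1}(b) gives the upper bound. Proposition \ref{P2} with $s=1$ gives the lower bound, because $w\asymp\delta^{\alpha/(\alpha+d-1)}$ and
\[
\int f\log^\alpha(e+f)\le wr^\alpha+2^\alpha\le1+2^\alpha .\qedhere
\]
\end{proof}

\subsection{The exact risk}

\begin{proof}[Proof of Theorem \ref{T3}]
By Lemma \ref{L1}(b), $u_n\sim\rho_n$. Since $\lambda\le2$, we have $\gamma_k=o(u_n)$.

We prove (a) and (b) together. Limits are taken in $\mu$-probability for (a), and at the given point for (b). Lemmas \ref{L1}(d) and \ref{L3} give
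\[
Tf\to f,\qquad h\to1/f,\qquad h_\sigma\to\sigma^2/f,\qquad b/u_n\to0 .
\]
Since $u_n\to0$, the right side of \eqref{up} divided by $u_n$ tends to $(1-\eta)^{-2}\sigma^2/f$.

For a matching lower bound, fix $L>0$ and put $g_L=\min\{\sigma^2f,L\}$. Use \eqref{low}, the inequality $(1+t)^{-2}\ge1-2t$, and Lemma \ref{L1}(b):
\[
\frac{R_n}{u_n}\ge\frac{Qg_L}{(Tf)^2}-\frac{CLu_n}{(Tf)^3}\longrightarrow\frac{g_L}{f^2}.
\]
Letting $\eta\to0$ and $L\to\infty$ proves (a) and (b).

For (c), it suffices to show that the functions $fR_n/u_n$ are uniformly integrable for Lebesgue measure. By \eqref{up2} they are at most $Cfh+2fb/u_n$. The second term tends to $0$ in $L^1$ by Lemma \ref{L3}.

For the first term put $f_0=\inf f$, so that $Tf\ge f_0$, and bound $Qf$ by Lemma \ref{L1}(c). When $\|v\|\le2\log_2^+f(x)$, use $2^{-\|v\|}T_vf\le Tf$. For the other $v$, use $f(x)\le2^{\|v\|/2}$. With \eqref{count}, this gives
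\[
fh\le\frac C{f_0}\,f\log^{d-1}(e+f)+\frac C{f_0^2}\sum_{v\in\Lambda}2^{-\|v\|/2}T_vf .
\]
The first term on the right is a fixed integrable function. The second converges in $L^1$ by Lemma \ref{L1}(c) and (d). Uniform integrability follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $r_1<r_2<\cdots$ be large integers and put $k_l=r_l^2$. Let $\varepsilon_l$ be positive integer multiples of $2^{-k_l}$ with $\sum_l\varepsilon_l\le1/2$. Choose $\psi^l\in\Delta_{k_l}$ with $\max_j|\psi^l_j-k_l/d|\le1$, and put $\phi^l=\psi^l+r_le_1$.

Let $H_l$ be the union of $\varepsilon_l2^{k_l}$ cells of shape $\phi^l$, drawn uniformly without replacement and independently over $l$. Then $|H_l|=\varepsilon_l2^{-r_l}$, and
\[
f=1-\sum_l\varepsilon_l+\sum_l2^{r_l}\one_{H_l}
\]
is a density with $f\ge1/2$. Moreover,
\[
\E[f(z)\mid x\in H_l]\le1+2^{r_l}\one_{A_{\phi^l}(x)}(z).
\]
Since $K\le1$, at depth $k_l$ this gives $\E[Tf(x)\mid x\in H_l]\le2$. Let $\pi_l\in[0,1]$ be the proportion of $H_l$ on which $Tf\le4$ at that depth. Then $\E\pi_l\ge1/2$. By the reverse Fatou lemma we may fix a realization with $\limsup_l\pi_l\ge1/2$.

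Let $n=2^{k_l}$ and $x\in H_l$. As in \eqref{g1}, $K(x,\cdot)\ge cr_l^{d-1}\delta_{k_l}=c$ on $A_{\phi^l}(x)$. Also $n\mu(A_{\phi^l}(x))\ge1$. So \eqref{low} gives $R_n(x)\ge c$ whenever $Tf(x)\le4$. It follows that
\begin{equation}\label{io}
\Risk_{2^{k_l}}(f)\ge c\,\varepsilon_l\qquad\text{for infinitely many }l .
\end{equation}

For (a), let $\varepsilon_l$ be $l\,r_l^{1-d}=l\delta_{k_l}$ rounded up to a multiple of $2^{-k_l}$. Let $r_l$ grow so fast that $\sum_l\varepsilon_l\le1/2$ and $\Psi(2^{r_l+1})\le2^{-l}r_l^{d-1}$. Then \eqref{io} gives $\limsup_k\Risk_n(f)/\delta_k=\infty$. Almost every point lies in only finitely many $H_l$. If $H_l$ is the last one, then $f\le2^{r_l+1}$ at that point. Therefore
\[
\int f\Psi(f)\le\Psi(1)+2\sum_l\varepsilon_l\Psi(2^{r_l+1})<\infty .
\]

For (b), take $\varepsilon_l=2^{-l-1}$, choose $r_l$ so large that $\eta_{k_l}\le4^{-l}$, and apply \eqref{io}.
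\end{proof}

\begin{thebibliography}{99}
\bibitem{Fr} D. Freedman, Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.} 1 (1973), 910--925.
\end{thebibliography}

\end{document}
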